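# RESTRICTED MAXIMAL MONOTONICITY AND INTERIOR-POINT MAPPINGS ON CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

We characterize, by a condition on the boundary, the nonempty open convex sets $W\subseteq R^n\times R^n$ such that every maximal monotone operator whose graph meets $W$ is maximal with respect to $W$. They are exactly the open convex sets that can be mapped onto $R^{2n}$ by a diffeomorphism preserving monotonicity, and each of them carries an analogue of the interior-point mapping of Monteiro and Pang.

**1. Introduction.** Much of the theory of monotone complementarity problems rests on two parametrizations. Let $\Gamma\subseteq R^n\times R^n$ be the graph of a maximal monotone operator. By Minty (1962), the sum $x+y$ maps $\Gamma$ homeomorphically onto $R^n$. If $\Gamma$ meets the open orthant $R^{2n}_{++}$, the Hadamard product $x\circ y$ maps $\Gamma\cap R^{2n}_{++}$ homeomorphically onto $R^n_{++}$ (see McLinden 1980, Güler 1993). The second fact accounts for the existence of interior paths.

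Monteiro and Pang (1996) proved versions of both statements for sets defined by an equation $H(x,y,z)=0$. This led them to a restricted notion of maximality: a monotone set $\Gamma$ is *maximal with respect to* $W$ if no point of $W$ can be added to $\Gamma\cap W$ without destroying monotonicity. Their Theorem 6 shows that each of the two parametrizations yields maximality with respect to its own domain, $R^{2n}$ or $R^{2n}_{++}$. Two questions arise. For which $W$ is every maximal monotone set that meets $W$ maximal with respect to $W$? When this happens, is a parametrization always the reason?

We answer both questions for open convex $W$. The property holds if and only if every boundary point $(\bar x,\bar y)$ satisfies at least one of two conditions:

$$\xi^T\zeta\ge 0\ \text{ for every normal }(\xi,\zeta)\text{ to }W\text{ at }(\bar x,\bar y),$$

$$(x-\bar x)^T(y-\bar y)<0\ \text{ for every }(x,y)\in W.$$

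In that case there is a diffeomorphism $\Psi$ of $W$ onto $R^{2n}$ that takes monotone sets to monotone sets. This one change of variables turns restricted maximality into ordinary maximality for all operators at once, and Minty's mapping, read in the new variables, is the desired parametrization.

For $n\ge2$ we also settle the case of a product $X\times Y$ of arbitrary nonempty open sets. It has the property if and only if $X$ and $Y$ are convex and the recession cone of $Y$ contains the dual of the recession cone of $X$. Finally, we show that the homeomorphism theorem of Monteiro and Pang for mixed problems extends to an open convex set precisely when the boundary condition holds. On the orthant we give an explicit $\Psi$, under which their theorem for $x\circ y$ becomes their theorem for $x+y$.

The earlier results known to us concern particular sets $W$. The cylinders $R^n\times Y$ and $X\times R^n$, with $X$ and $Y$ open and convex, define the operators of types (FP) and (FPV); in a reflexive space every maximal monotone operator is of both types (see Fitzpatrick and Phelps 1992, 1995, Verona and Verona 1993, Voisei 2016). Khanh et al. (2023, Theorem 3.3) obtain maximality with respect to neighborhoods of a point of the graph, but the neighborhoods depend on the operator. Substitutes for the Hadamard product were studied by Monteiro and Pang (1998) for semidefinite complementarity problems and by Chua (2006, 2011) for semidefinite and general conic programs.

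There is also a geometric parallel. The form $x^Ty$ has signature $(n,n)$, and a parametrization of the above kind is a counterpart of the Cauchy time functions of Geroch (1970). In higher signature, Troubat (2024) takes the existence of such a function as the definition of global hyperbolicity; here existence is derived from a boundary condition. Mappings that preserve monotonicity correspond to the causal mappings of García-Parrado and Senovilla (2003).

The main result is stated in §2, and its proof is completed in §3. Section 4 treats products and other special domains, and §5 treats mixed problems. For a general $W$ the mapping $\Psi$ is obtained as a limit, and we make no claim about its computation or its extension to the boundary.

**2. The main result.** For $w=(x,y)\in R^{2n}$, let

$$q(w)\equiv x^Ty,\qquad Jw\equiv(y,x),\qquad s(w)\equiv\frac{x+y}{\sqrt2},\qquad t(w)\equiv\frac{x-y}{\sqrt2}.$$

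Then $\nabla q(w)=Jw$, $w^TJw=2q(w)$, and

$$2q(w)=\|s(w)\|^2-\|t(w)\|^2,\qquad \|w\|^2=\|s(w)\|^2+\|t(w)\|^2.\tag{1}$$

A set $\Gamma$ is *monotone* if $q(w-w')\ge0$ for all $w,w'\in\Gamma$. Every monotone set is contained in a maximal one. By Minty's theorem, the maximal monotone sets are exactly the sets $\{w\mid t(w)=g(s(w))\}$ with $g:R^n\to R^n$ nonexpansive (see Rockafellar and Wets 1998, Chapter 12).

For a convex set $X$, we write $N_X(b)$ for the outward normal cone of $\operatorname{cl}X$ at $b$, and $0^+X$ for the recession cone of $\operatorname{cl}X$. The dual of a cone $K$ is $K^*\equiv\{v\mid v^Tu\ge0\text{ for all }u\in K\}$. The closed unit ball of $R^{2n}$ is denoted by $\mathbb B$.

DEFINITION 1. A nonempty open set $W\subseteq R^{2n}$ is a *domain of maximality* if every maximal monotone set that meets $W$ is maximal with respect to $W$.

DEFINITION 2. A mapping $\Psi$ from a subset of $R^{2n}$ into $R^{2n}$ *preserves monotonicity* if $q(w-w')\ge0$ implies $q(\Psi(w)-\Psi(w'))\ge0$.

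Nothing is required of $\Psi^{-1}$ in Definition 2.

THEOREM 1. *For a nonempty open convex set $W\subseteq R^{2n}$, the following are equivalent:*

(a) *$W$ is a domain of maximality;*

(b) *$\Gamma\cap W$ is connected for every maximal monotone set $\Gamma$ that meets $W$;*

(c) *every $b\in\partial W$ satisfies at least one of the conditions*

  (c1) *$q(\nu)\ge0$ for all $\nu\in N_W(b)$,*

  (c2) *$q(w-b)<0$ for all $w\in W$;*

(d) *there is a $C^\infty$ diffeomorphism $\Psi$ of $W$ onto $R^{2n}$ that preserves monotonicity;*

(e) *there is a continuous $\Phi:W\to R^n$ that maps $\Gamma\cap W$ homeomorphically onto $R^n$ for every maximal monotone set $\Gamma$ that meets $W$.*

*When these conditions hold, $\Psi$ can be chosen to be the identity on any given compact subset of $W$. For any $\Psi$ as in* (d), *the mapping $\Phi(w)=s(\Psi(w))$ satisfies* (e).

The substantial implication is (c) ⇒ (d). The other implications rest on the next two lemmas.

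LEMMA 1. *Let $\Sigma\subseteq R^{2n}$ be nonempty, closed, and homeomorphic to an open subset of $R^n$. If $\Sigma$ is monotone, then $s$ maps $\Sigma$ homeomorphically onto $R^n$, and $\Sigma$ is maximal monotone. If instead $q(w-w')\le0$ for all $w,w'\in\Sigma$, then $t$ maps $\Sigma$ homeomorphically onto $R^n$.*

PROOF. In the monotone case, (1) gives $\|w-w'\|\le\sqrt2\,\|s(w)-s(w')\|$ on $\Sigma$. Hence $s$ is a homeomorphism of $\Sigma$ onto a closed subset of $R^n$. That subset is open by invariance of domain, so it is $R^n$. Since $s$ is injective on every monotone set, $\Sigma$ is maximal. The second statement follows on replacing $y$ by $-y$. □

LEMMA 2. *If $W$ is nonempty, open and convex and* (c) *fails, then both* (a) *and* (b) *fail.*

PROOF. After a translation, assume that $b=0$ violates both (c1) and (c2). There is then a vector $\nu$ with $\|s(\nu)\|<\|t(\nu)\|=1$ and $\nu^Tw<0$ on $W$. There is also a point $a\in W$ with $q(a)\ge0$, and by changing $s(a)$ slightly we may assume that $q(a)>0$.

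The set $\Gamma_0\equiv\{w\mid t(w)=\|s(w)\|\,t(\nu)\}$ is maximal monotone, and

$$\nu^Tw\ge(1-\|s(\nu)\|)\,\|s(w)\|\qquad\text{for }w\in\Gamma_0.$$

Let $\kappa\equiv|\nu^Ta|/(1-\|s(\nu)\|)>0$ and $\epsilon\in(0,1)$. The maximal monotone set $\Gamma\equiv\epsilon a+\Gamma_0$ contains the point $\epsilon a\in W$, while

$$w\in\Gamma_0,\quad\|s(w)\|\ge\epsilon\kappa\quad\Longrightarrow\quad\epsilon a+w\notin W.\tag{2}$$

Thus $\Gamma\cap W$ lies in $\Delta\equiv\{\epsilon a+w\mid w\in\Gamma_0,\ \|s(w)\|\le\epsilon\kappa\}$. This set shrinks to the origin as $\epsilon\to0$. For small $\epsilon$ we therefore have $q(a-w)>0$ for all $w\in\Delta$. Then $a\notin\Delta$ and $\Delta\cup\{a\}$ is monotone, so (a) fails.

Let $\Gamma'$ be a maximal monotone set containing $\Delta\cup\{a\}$. The set $s(\Delta)$ is a closed ball centered at $s(\epsilon a)$. Since $s$ is injective on $\Gamma'$, the part of $\Gamma'$ lying over this ball is $\Delta$. By (2), $s(\Gamma'\cap W)$ misses the boundary of the ball. It contains the center and also the exterior point $s(a)$. Hence $\Gamma'\cap W$ is disconnected, and (b) fails. □

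**3. The change of variables.** In Lemmas 4–6 below, $W$ is a nonempty open convex set satisfying (c). We shall show that any compact set can be pushed into $W$ by a diffeomorphism that fixes a given compact part of $W$ and whose inverse preserves monotonicity. The mapping $\Psi^{-1}$ will be an infinite composition of such diffeomorphisms. This last step follows the engulfing arguments used in topology to recognize Euclidean space (Brown 1961, Stallings 1962).

For a compact set $C\subseteq R^{2n}$, define the closed set

$$\mathcal R(C)\equiv\{w\mid q(w-c)\ge0\text{ for some }c\in C\},$$

and write $\mathcal R(a)$ for $\mathcal R(\{a\})$. Let $\mathcal D(C)$ be the set of $C^\infty$ diffeomorphisms $\theta$ of $R^{2n}$ onto itself that fix every point of $C$ and for which $\theta^{-1}$ preserves monotonicity. It is closed under composition, which we denote by juxtaposition. For compact $C'\subseteq C$,

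$$\theta\in\mathcal D(C),\quad\theta(w)\in\mathcal R(C')\quad\Longrightarrow\quad w\in\mathcal R(C').\tag{3}$$

A line is *null* if its direction $v$ satisfies $q(v)=0$. Lines parallel to the coordinate axes of $(x,y)$ are null, and $q$ is affine on every null line. We call a function *null-convex* if it is convex on every null line.

For $\delta>0$, let $\rho_\delta$ be a smooth, even, nonnegative function with integral one and support in $\delta\mathbb B$, and write $f_\delta\equiv f*\rho_\delta$. If $f$ is continuous and null-convex, so is $f_\delta$.

LEMMA 3. *Let $f\in C^\infty(R^{2n})$ be null-convex. Assume that $\nabla f$ has at most linear growth and vanishes on the compact set $C$. Then the flow $\phi_\tau$ of the equation*

$$\dot w=-J\nabla f(w)$$

*belongs to $\mathcal D(C)$ for every $\tau\ge0$.*

PROOF. By the growth assumption, $\phi_\tau$ is a diffeomorphism of $R^{2n}$ for every real $\tau$. It fixes the points of $C$. What remains is an invariance argument of Nagumo's type.

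Let $w(\cdot)$ and $w'(\cdot)$ be distinct solutions of the reversed equation $\dot w=J\nabla f(w)$, and put $h(\tau)\equiv q(w(\tau)-w'(\tau))$. Then $\dot h=k(w,w')$, where

$$k(w,w')\equiv(w-w')^T(\nabla f(w)-\nabla f(w')).$$

By null-convexity, $k\ge0$ on the set $Z\equiv\{(w,w')\mid q(w-w')=0\}$.

Suppose that $h(0)\ge0>h(\tau_1)$ for some $\tau_1>0$, and let $\tau_0$ be the last zero of $h$ in $[0,\tau_1]$. The function $(w,w')\mapsto q(w-w')$ has a nonzero gradient at $(w(\tau_0),w'(\tau_0))$, because the two points are distinct. Near this pair, the distance to $Z$ is therefore at most a constant times $|q(w-w')|$. Since $k$ is locally Lipschitz, there is a constant $\kappa$ such that $\dot h\ge-\kappa|h|=\kappa h$ just to the right of $\tau_0$. Thus $e^{-\kappa\tau}h$ is nondecreasing there, which contradicts $h(\tau_0)=0$ and $h<0$. □

We first treat the points that are monotonically related to a single point of $W$. The flow generated by the gauge of $W$ does not suffice, since it is tangent to the level sets wherever the normals are null, as they are on the facets of the orthant. Adding a small multiple of $q$ supplies an inward motion and keeps null-convexity.

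LEMMA 4. *Let $C\subseteq W$ and $L\subseteq R^{2n}$ be nonempty compact sets, and let $a\in C$. Then there is $\theta\in\mathcal D(C)$ with $\theta(L)\cap\mathcal R(a)\subseteq W$.*

PROOF. We may assume that $a=0$, so that $\mathcal R(a)=\{q\ge0\}$. Let $\gamma$ be the gauge of $W$. It is nonnegative, convex, positively homogeneous and Lipschitz, say with constant $\ell$, and $W=\{\gamma<1\}$. The functions $\gamma_\delta$ are convex and satisfy $\gamma\le\gamma_\delta\le\gamma+\ell\delta$ and $\|\nabla\gamma_\delta\|\le\ell$.

If $q(w)\ge0$ and $\gamma(w)>0$, the boundary point $b=w/\gamma(w)$ violates (c2), because $0\in W$. Hence it satisfies (c1). Since $\partial\gamma(w)\subseteq N_W(b)$, for such $w$ we obtain

$$q(\nu)\ge0\quad\text{and}\quad\nu^Tw=\gamma(w)\qquad\text{for all }\nu\in\partial\gamma(w).\tag{4}$$

Choose $0<\alpha<\beta<1$ and $\epsilon>0$ so that $\gamma+\epsilon q<\alpha$ on $C$. Let $\chi$ be a smooth convex function on $R$ with $\chi'=0$ on $(-\infty,\alpha]$ and $\chi'=1$ on $[\beta,\infty)$. For all sufficiently small $\delta\in(0,1]$, the function $\chi(\gamma_\delta+\epsilon q)$ satisfies the assumptions of Lemma 3. Its flow $\phi_\tau$ is governed by

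$$\dot w=-\chi'\big(\gamma_\delta(w)+\epsilon q(w)\big)\,\big(J\nabla\gamma_\delta(w)+\epsilon w\big).\tag{5}$$

Fix $T$ with $\epsilon\beta T/2>\ell+\max_L\gamma$. Since $\|\dot w\|\le\ell+\epsilon\|w\|$, the trajectories starting in $L$ remain during $[0,T]$ in a closed ball $B$ that does not depend on $\delta$.

We claim that, for all sufficiently small $\delta$,

$$2q(\nabla\gamma_\delta(w))+\epsilon\,w^T\nabla\gamma_\delta(w)>\frac{\epsilon\beta}2\quad\text{whenever }w\in B,\ q(w)\ge0,\ \gamma_\delta(w)\ge\beta.\tag{6}$$

Otherwise there are $\delta_j\to0$ and points $w^j$ violating (6). Passing to a subsequence, assume that $w^j\to w$ and $\nabla\gamma_{\delta_j}(w^j)\to\nu$. Then $q(w)\ge0$ and $\gamma(w)\ge\beta$, and taking limits in the gradient inequality gives $\nu\in\partial\gamma(w)$. By (4), the left-hand side of (6) has a limit of at least $\epsilon\beta$, a contradiction.

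Fix such a $\delta$ and let $\theta\equiv\phi_T$. Consider a trajectory with $w(0)\in L$ and $q(w(T))\ge0$. By (3), applied to $\phi_{T-\tau}$, we have $q(w(\tau))\ge0$ throughout $[0,T]$. Whenever $\gamma_\delta(w(\tau))\ge\beta$, the factor $\chi'$ in (5) therefore equals one, and (6) gives

$$\frac d{d\tau}\gamma_\delta(w(\tau))<-\frac{\epsilon\beta}2.$$

In particular, $\gamma_\delta(w(\tau))$ cannot reach the level $\beta$ from below. If $\gamma_\delta(w(T))\ge\beta$, the last inequality would thus hold on all of $[0,T]$, and the choice of $T$ would give $\gamma_\delta(w(T))<0$. Consequently $\gamma(w(T))<\beta<1$, that is, $w(T)\in W$. □

LEMMA 5. *Let $C\subseteq W$ and $L\subseteq R^{2n}$ be nonempty compact sets. Then there is $\theta\in\mathcal D(C)$ with $\theta(L)\cap\mathcal R(C)\subseteq W$.*

PROOF. Cover $C$ by finitely many compact boxes in $W$ with edges parallel to the coordinate axes, and let $a^1,\dots,a^p$ be all their vertices. The function $c\mapsto q(w-c)$ is affine in each coordinate separately, so its maximum over a box is attained at a vertex. Hence $\mathcal R(C)\subseteq\bigcup_i\mathcal R(a^i)$.

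Let $C_0\equiv C\cup\{a^1,\dots,a^p\}$ and $L_0\equiv L$. For $i=1,\dots,p$, use Lemma 4 to choose $\theta_i\in\mathcal D(C_{i-1})$ such that $L_i\equiv\theta_i(L_{i-1})$ satisfies $L_i\cap\mathcal R(a^i)\subseteq W$, and put

$$C_i\equiv C_{i-1}\cup\big(L_i\cap\mathcal R(a^i)\big).$$

We show by induction on $j\ge i$ that $L_j\cap\mathcal R(a^i)\subseteq C_i$. This is clear for $j=i$. Let $j>i$, $w\in L_{j-1}$ and $\theta_j(w)\in\mathcal R(a^i)$. By (3), $w\in L_{j-1}\cap\mathcal R(a^i)\subseteq C_i$, and so $\theta_j(w)=w\in C_i$. It follows that $\theta\equiv\theta_p\cdots\theta_1$ has the required property. □

The remaining points require a different flow. It is built from a function $u$ for which $q-u$ resembles the function of Fitzpatrick (1988), with the inequalities reversed.

LEMMA 6. *Let $C\subseteq W$ and $L\subseteq R^{2n}$ be nonempty compact sets. Then there is $\theta\in\mathcal D(C)$ with $\theta(L)\subseteq W$.*

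PROOF. *Step 1: two auxiliary sets.* Let $P\equiv\{w\mid s(w)=0\}$. By (1), $L_0\equiv P\cap\mathcal R(C)$ is nonempty and compact. Lemma 5 gives $\theta_0\in\mathcal D(C)$ with $\theta_0(L_0)\cap\mathcal R(C)\subseteq W$. Put

$$S\equiv\theta_0(P),\qquad A\equiv S\cap\mathcal R(C).$$

By (3), $A=\theta_0(L_0)\cap\mathcal R(C)$, so $A$ is a compact subset of $W$. Since $\theta_0^{-1}$ preserves monotonicity, $q(w-w')<0$ for distinct $w,w'\in S$. By Lemma 1, $t$ maps $S$ homeomorphically onto $R^n$. For $c\in C$, the point $w\in S$ with $t(w)=t(c)$ belongs to $A$. Hence $A\ne\emptyset$, and the function

$$d(w)\equiv\operatorname{dist}(t(w),t(A))$$

vanishes on $A\cup C$. From (1) we get

$$q(w-a)\le0\ \text{ for all }a\in A\quad\Longrightarrow\quad\operatorname{dist}(w,A)\le\sqrt2\,d(w).\tag{7}$$

Choose $\eta>0$ so that the compact convex set $Q\equiv\operatorname{conv}A+3\eta\mathbb B$ lies in $W$, and let

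$$E\equiv\{w\in S\mid d(w)=\eta\}.$$

This set is nonempty and compact. It is disjoint from $A$, hence from $\mathcal R(C)$. By (7), $E\subseteq A+\sqrt2\,\eta\mathbb B$.

*Step 2: a null-convex function.* The function

$$u(w)\equiv\max_{e\in E}q(w-e)$$

is locally Lipschitz and null-convex. By Step 1, $u<0$ on $A\cup C$. If $d(w)=\eta$, some $e\in E$ has $t(e)=t(w)$, and so $u(w)\ge0$. Let

$$\Omega\equiv\{w\mid u(w)<0,\ d(w)<\eta\},$$

an open set containing $A\cup C$. Define $f\equiv0$ on $\Omega$ and $f\equiv u$ outside $\Omega$.

On a null line, the set $\{u<0\}$ is an interval on which $d\ne\eta$. This interval is therefore contained in $\Omega$ or disjoint from it. Accordingly, $f$ coincides on the whole line with $\max(u,0)$ or with $u$. Thus $f$ is null-convex. The same observation, applied to lines parallel to the axes, shows that $f$ is locally Lipschitz.

The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. Hence $\nabla f=\nabla u$ almost everywhere outside $\Omega$. Where $u$ is differentiable, $J\nabla u(v)=v-e(v)$, with $e(v)\in E$ attaining the maximum that defines $u(v)$. Choose $\delta\in(0,\eta]$ with $(A\cup C)+\delta\mathbb B\subseteq\Omega$. Then

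$$J\nabla f_\delta(w)=\int_{v\notin\Omega}\rho_\delta(w-v)\,(v-e(v))\,dv\ \in\ \mu(w)\,(w-Q),\tag{8}$$

where $\mu(w)\equiv\int_{v\notin\Omega}\rho_\delta(w-v)\,dv\in[0,1]$. The inclusion holds because $e(v)+w-v\in E+\delta\mathbb B\subseteq Q$ on the support of the integrand.

The function $\mu$ vanishes on $A\cup C$. By (8) and Lemma 3, the flow $\phi_\tau$ generated by $f_\delta$ belongs to $\mathcal D(A\cup C)$. Applying variation of constants to (8), we find that every trajectory satisfies, for $\tau_1\le\tau_2$,

$$w(\tau_2)\in\lambda\,w(\tau_1)+(1-\lambda)Q,\qquad\lambda\equiv\exp\Big(-\int_{\tau_1}^{\tau_2}\mu(w(\tau))\,d\tau\Big).\tag{9}$$

Since $W$ is convex and contains $Q$, a trajectory that enters $W$ remains there.

*Step 3: conclusion.* Lemma 5 gives $\theta_1\in\mathcal D(A\cup C)$ such that $L_1\equiv\theta_1(L)$ satisfies $L_1\cap\mathcal R(A)\subseteq W$. Choose $T>0$ so large that

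$$e^{-T}L_1+(1-e^{-T})Q\subseteq W.$$

We show that $w(0)\in L_1$ implies $w(T)\in W$. This is clear if $w(0)\in W$. Otherwise $w(0)\notin\mathcal R(A)$, and by (3) the whole forward trajectory avoids $\mathcal R(A)$.

If $\mu(w(\tau))=1$ throughout $[0,T]$, then $w(T)\in W$ by (9). If $\mu(w(\tau))<1$ for some $\tau\in[0,T]$, then $w(\tau)$ is within $\delta$ of $\Omega$, so $d(w(\tau))\le2\eta$. By (7), $\operatorname{dist}(w(\tau),A)\le2\sqrt2\,\eta<3\eta$. Thus $w(\tau)\in Q\subseteq W$, and again $w(T)\in W$. We may therefore take $\theta\equiv\phi_T\theta_1$. □

PROOF OF THEOREM 1. By Lemma 2, each of (a) and (b) implies (c).

(c) ⇒ (d): Let $D_1\subseteq D_2\subseteq\cdots$ be nonempty compact sets with union $W$, where $D_1$ contains the set on which $\Psi$ is to be the identity. Let $\Theta_0$ be the identity and $C_1\equiv D_1$. Given $\Theta_{k-1}$ and a compact set $C_k\subseteq W$, apply Lemma 6 to $L=\Theta_{k-1}(k\mathbb B)$. This gives $\theta_k\in\mathcal D(C_k)$ such that

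$$\Theta_k\equiv\theta_k\Theta_{k-1}\quad\text{satisfies}\quad\Theta_k(k\mathbb B)\subseteq W.$$

Then put $C_{k+1}\equiv C_k\cup D_{k+1}\cup\Theta_k(k\mathbb B)$.

For $j\ge k$ we have $\Theta_j=\Theta_k$ on $k\mathbb B$. Hence $\Theta\equiv\lim_k\Theta_k$ exists and is an injective local diffeomorphism of $R^{2n}$ into $W$. If $w\in C_k$ and $v=\Theta_{k-1}^{-1}(w)$, then $\Theta_j(v)=w$ for all $j\ge k-1$. Thus $\Theta$ maps onto $W$, and $\Psi\equiv\Theta^{-1}$ agrees with $\Theta_{k-1}^{-1}$ on $C_k$. In particular, $\Psi$ is the identity on $D_1$. Any two points of $W$ lie in a common $C_k$, so $\Psi$ preserves monotonicity.

(d) ⇒ (e): The set $\Gamma\cap W$ is closed in $W$ and homeomorphic to an open subset of $R^n$. Its image under $\Psi$ is monotone and closed in $R^{2n}$. By Lemma 1, $\Phi(w)\equiv s(\Psi(w))$ satisfies (e).

(e) ⇒ (a) and (b): Statement (b) is immediate. For (a), let $w\in W$ be such that $(\Gamma\cap W)\cup\{w\}$ is monotone, and extend this set to a maximal monotone set $\Gamma'$. The mapping $\Phi$ is injective on $\Gamma'\cap W$, and it already maps the subset $\Gamma\cap W$ onto $R^n$. Hence $w\in\Gamma$. □

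The implications (d) ⇒ (e) ⇒ (a) did not use the convexity of $W$. As a first consequence of the theorem, Minty's characterization of maximality holds relative to $W$.

COROLLARY 1. *Let $W$ be a convex domain of maximality, let $\Psi$ be as in Theorem* 1(d), *and let $\Phi(w)\equiv s(\Psi(w))$. For a nonempty monotone set $\Sigma\subseteq W$, the following are equivalent:*

(i) *$\Sigma$ is maximal with respect to $W$;*

(ii) *$\Sigma=\Gamma\cap W$ for some maximal monotone set $\Gamma$;*

(iii) *$\Psi(\Sigma)$ is maximal monotone;*

(iv) *$\Phi(\Sigma)=R^n$.*

PROOF. Extending $\Sigma$ to a maximal monotone set gives (i) ⇒ (ii). Lemma 1 gives (ii) ⇒ (iii), and Minty's theorem gives (iii) ⇒ (iv). Finally, (iv) ⇒ (i) because $\Phi$ is injective on every monotone subset of $W$. □

**4. Products and other special domains.** For products, convexity need not be assumed, and the boundary condition reduces to an inclusion between cones.

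THEOREM 2. *Let $n\ge2$, and let $X$ and $Y$ be nonempty open subsets of $R^n$. Then $X\times Y$ is a domain of maximality if and only if $X$ and $Y$ are convex and*

$$(0^+X)^*\subseteq0^+Y.\tag{10}$$

*The same conditions are necessary and sufficient for $W=X\times Y$ to satisfy* (d), *or* (e), *of Theorem* 1.

PROOF. Suppose that $X$ and $Y$ are convex and (10) holds. A normal $(\xi,\zeta)$ to $X\times Y$ satisfies $-\xi\in(0^+X)^*\subseteq0^+Y$ and $-\zeta\in(0^+Y)^*$. Hence $\xi^T\zeta\ge0$, and (c1) holds at every boundary point. By Theorem 1, (a), (d) and (e) hold.

Conversely, suppose that $W=X\times Y$ satisfies (a), as it does if it satisfies (d) or (e). Assume that some point $x^2\notin X$ lies between $x^0\in X$ and $x^1\in X$. Let $I$ be the segment $[x^2,x^1]$, fix $y^0\in Y$, and consider the maximal monotone set

$$\Gamma\equiv\{(x,y^0+v)\mid x\in I,\ v\in N_I(x)\}.$$

It meets $W$ at $(x^1,y^0)$. If $(x,y^0+v)\in\Gamma\cap W$, then $x\ne x^2$, so $x^0-x$ is a positive multiple of $x^2-x$. Thus $(x-x^0)^Tv\ge0$. The point $(x^0,y^0)\in W\setminus\Gamma$ can therefore be added to $\Gamma\cap W$, contrary to (a). Hence $X$ is convex, and by symmetry so is $Y$.

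Now (c) holds by Theorem 1. Let $\bar x\in\partial X$ be a point at which $N_X(\bar x)$ is a half-line, generated by $\xi$. Let $\bar y\in\partial Y$ and $\zeta\in N_Y(\bar y)$. Condition (c2) at $(\bar x,\bar y)$ would place the open set $Y-\bar y$ in this half-line, which is impossible for $n\ge2$. So (c1) holds there, and $\xi^T\zeta\ge0$.

The set $\operatorname{cl}X$ is the intersection of its supporting half-spaces at such points $\bar x$ (Rockafellar 1970, Theorem 18.8). It follows that $-\zeta\in0^+X$. Thus every $v\in(0^+X)^*$ satisfies $\zeta^Tv\le0$ for all normals $\zeta$ to $Y$, which means that $v\in0^+Y$. □

For $n\ge2$ and closed convex cones $K_1,K_2$ with nonempty interiors, $\operatorname{int}K_1\times\operatorname{int}K_2$ is therefore a domain of maximality exactly when $K_1^*\subseteq K_2$. The dual pairs of conic programming are the borderline case. At the other extreme, if $X$ is bounded, then (10) forces $Y=R^n$.

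EXAMPLE 1. Bounded domains of maximality exist in every dimension. Let

$$W=\{w\mid\|s(w)\|+\|t(w)\|<1\}.$$

At a boundary point with $s(b)\ne0$, every normal satisfies $\|t(\nu)\|\le\|s(\nu)\|$, which is (c1). If $s(b)=0$, then $\|s(w)\|<1-\|t(w)\|\le\|t(w)-t(b)\|$ on $W$, which is (c2).

In contrast, no bounded open convex set with a $C^1$ boundary is a domain of maximality. Every direction occurs as a normal, so (c1) fails somewhere. Condition (c2) fails everywhere, since every open half-space of directions contains a vector $v$ with $q(v)>0$.

For a large class of unbounded sets, only the recession cone matters.

COROLLARY 2. *Let $W$ be nonempty, open and convex, and suppose that $q(v)>0$ for some $v\in0^+W$. Then $W$ is a domain of maximality if and only if $q\ge0$ on $(0^+W)^*$.*

PROOF. Since $q(w+\lambda v-b)\to\infty$ as $\lambda\to\infty$, no boundary point satisfies (c2). Hence (c) says that $q\ge0$ on the union of the normal cones of $\operatorname{cl}W$. This union is a dense subset of $-(0^+W)^*$ (Rockafellar 1970, Corollary 14.2.1, Theorem 23.4 and Corollary 23.5.3). □

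EXAMPLE 2. For $M\in R^{n\times n}$, let $W=\{(x,y)\mid Mx+y>0\}$. If $\mathbf 1$ is the vector of ones, then $v=(\mathbf 1,\kappa\mathbf 1)$ satisfies the assumption of Corollary 2 for large $\kappa$. The cone $(0^+W)^*$ consists of the vectors $(M^T\lambda,\lambda)$ with $\lambda\ge0$. Thus $W$ is a domain of maximality if and only if $M$ is copositive. By Murty and Kabadi (1987), recognizing domains of maximality is co-NP-hard, even among open polyhedral cones given by rational inequalities.

**5. The mixed case.** We now return to the mappings of Monteiro and Pang (1996). The next definition transfers their $(x,y)$-monotonicity, $z$-injectiveness and $z$-boundedness to an open set $W$.

DEFINITION 3. A continuous mapping $H:W\times R^m\to R^{n+m}$ is *admissible* if

(i) $H(w,z)=H(w',z')$ implies $q(w-w')\ge0$;

(ii) $H(w,\cdot)$ is injective for each $w\in W$;

(iii) $\|H(w^k,z^k)\|\to\infty$ whenever $\{w^k\}$ stays in a compact subset of $W$ and $\|z^k\|\to\infty$.

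Their Lemma 11 states that if $H$ is admissible for $W=R^{2n}$, then $(x,y,z)\mapsto(x+y,H(x,y,z))$ is a homeomorphism of $R^{2n+m}$ onto $R^n\times H(R^{2n+m})$. For a general $W$, write

$$H_W\equiv H(W\times R^m),\qquad\Sigma_r\equiv\{w\in W\mid H(w,z)=r\text{ for some }z\in R^m\}.$$

THEOREM 3. *Let $W\subseteq R^{2n}$ be nonempty, open and convex.*

(a) *Suppose that $W$ is a domain of maximality, and let $\Phi$ be as in Corollary* 1. *Then, for every $m\ge0$ and every admissible $H$, the mapping*

$$G(w,z)\equiv\begin{pmatrix}\Phi(w)\\H(w,z)\end{pmatrix}$$

*is a homeomorphism of $W\times R^m$ onto $R^n\times H_W$. Moreover, $\Sigma_r$ is monotone and maximal with respect to $W$ for every $r\in H_W$.*

(b) *Suppose that $W$ is not a domain of maximality, and let $m=0$. Then there is an admissible $H$ for which some nonempty $\Sigma_r$ is not maximal with respect to $W$. There is also an admissible $H$ for which no choice of $\Phi:W\to R^n$ makes $G$ a homeomorphism onto $R^n\times H_W$.*

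PROOF. (a) Let $\tilde H(v,z)\equiv H(\Psi^{-1}(v),z)$ for $v\in R^{2n}$. Property (i) passes to $\tilde H$ because $\Psi$ preserves monotonicity, and (ii) is clear. Property (iii) passes to $\tilde H$ because $\Psi^{-1}$ takes compact sets to compact subsets of $W$. The lemma just quoted, applied to $\tilde H$, gives the first assertion. It follows that $\Phi(\Sigma_r)=R^n$ for $r\in H_W$. Since $\Sigma_r$ is monotone by (i), Corollary 1 gives the second assertion.

(b) Write a maximal monotone set $\Gamma$ as $\{w\mid t(w)=g(s(w))\}$ with $g$ nonexpansive. The mapping $H(w)\equiv t(w)-g(s(w))$ is admissible, and $\Sigma_0=\Gamma\cap W$. By Theorem 1, we can choose $\Gamma$ so that $\Sigma_0$ is nonempty and not maximal with respect to $W$. We can also choose it so that $\Sigma_0$ is disconnected, and hence not homeomorphic to $R^n\times\{0\}$. □

REMARK. The mapping $\Phi$ in (a) is smooth, and its derivative annihilates no nonzero $v$ with $q(v)\ge0$. Indeed, taking difference quotients shows that the nonzero vector $v'=\Psi'(w)v$ satisfies $q(v')\ge0$, so $s(v')\ne0$ by (1). For the Hadamard product, this is the property that makes the Newton direction of a monotone problem well defined.

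On the orthant, the change of variables can be written down, and it recovers the Hadamard product.

PROPOSITION 1. *For $(x,y)\in R^{2n}_{++}$ and $i=1,\dots,n$, let*

$$r_i\equiv\sqrt{x_iy_i},\qquad\omega_i\equiv\tfrac12\log(x_i/y_i),\qquad\sigma_i\equiv r_i+\log r_i,\qquad\zeta_i\equiv\tfrac12\operatorname{arsinh}(r_i\omega_i).$$

*Then $\Psi(x,y)\equiv(\sigma+\zeta,\sigma-\zeta)$ is a $C^\infty$ diffeomorphism of $R^{2n}_{++}$ onto $R^{2n}$, and*

$$q(\Psi(w)-\Psi(w'))\ge q(w-w')\qquad\text{for all }w,w'\in R^{2n}_{++}.$$

PROOF. Both assertions split by coordinates, so let $n=1$. The substitutions $(x,y)\mapsto(r,\omega)\mapsto(\sigma,\zeta)$ are diffeomorphisms onto $R_{++}\times R$ and $R^2$, respectively. Since $x=re^{\omega}$ and $y=re^{-\omega}$,

$$q(w-w')=(r-r')^2-2rr'\big(\cosh(\omega-\omega')-1\big)\le(r-r')^2-rr'(\omega-\omega')^2.$$

We have $|\partial\zeta/\partial r|\le1/(2r)$ and $|\partial\zeta/\partial\omega|\le r/2$. Changing $\omega$ at the smaller of the two values $r,r'$ gives

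$$|\zeta-\zeta'|\le\tfrac12\big(|\log(r/r')|+\sqrt{rr'}\,|\omega-\omega'|\big),$$

and hence $(\zeta-\zeta')^2\le\log^2(r/r')+rr'(\omega-\omega')^2$. Also $(\sigma-\sigma')^2\ge(r-r')^2+\log^2(r/r')$. Since $q(\Psi(w)-\Psi(w'))=(\sigma-\sigma')^2-(\zeta-\zeta')^2$, the inequality follows. □

For this $\Psi$, the component $\Phi_i=\sqrt2\,\sigma_i$ is obtained from $x_iy_i$ by a homeomorphism of $R_{++}$ onto $R$. Theorem 3(a) then says that $(x\circ y,H(x,y,z))$ maps $R^{2n}_{++}\times R^m$ homeomorphically onto $R^n_{++}\times H(R^{2n}_{++}\times R^m)$. This is Theorem 5(a) of Monteiro and Pang (1996), obtained here from their Lemma 11 by a change of variables.
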